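# POLYNOMIAL ITERATION BOUNDS FOR UNSTABILIZED CUTTING-PLANE AND ENVELOPE METHODS WITH PLANAR BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley's cutting-plane method and Dantzig–Wolfe column generation are analyzed without stabilization or line search, with all cuts kept and ties broken arbitrarily. The problems are bounded, and their cuts fall into blocks, each parametrized by a planar convex set. This covers separable convex programs with Lipschitz terms and conic programs written with three-dimensional cones. It is shown that no cut of such a block can be violated by more than ε at more than O(log(Ω/ε)) iterates, where Ω bounds the values of the cuts. Consequently O(n log(Ω/ε)) master problems determine an ε-feasible point of at most optimal cost for a convex program in n variables. For arbitrary compact master sets, including mixed-integer ones, the iterations needed to reach a bound exceed by at most a logarithmic factor the least number of cuts that prove it with tolerance ε. A blockwise finite-envelope method for extended linear-quadratic programming receives a polynomial iteration bound without positive definiteness. The restriction to the plane is sharp: with N three-dimensional blocks the method can take 2^N iterations, although every master problem has polynomial initial size and a unique primal solution.

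**Keywords.** Cutting-plane methods, column generation, finite-envelope methods, separable programming, conic programming, mixed-integer nonlinear programming, iteration complexity.

## 1. INTRODUCTION

A natural way to handle a complicated convex function is to replace it by the envelope of the minorants found so far, solve the resulting master problem, and add the minorant that is exact at the solution. This is the method of Kelley [1] and, in dual form, that of Dantzig and Wolfe [2]. Its worst case is notoriously bad. Even for a function built from sums of squares, the number of iterations can be exponential in the dimension [3, §3.3.2].

Convergence theory has therefore relied mostly on safeguards. Rockafellar [4] generates primal and dual envelopes together and adds line searches. He obtains a geometric rate governed by a condition number, which is finite only when both quadratic terms are positive definite; see also Zhu and Rockafellar [5]. Without quadratic terms and line searches the scheme becomes the double oracle algorithm [6], which has exponential examples of its own [7].

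The structure emphasized in [4] is that the Lagrangian separates into small blocks. There it serves to make each envelope element cheap to compute. But one can also keep a separate envelope for every block. Such disaggregation is familiar from the multicut method of Birge and Louveaux [8]. In mixed-integer nonlinear programming it is carried down to univariate functions and three-dimensional cones, and it is known to give much stronger relaxations and large computational savings [9], [10], [11].

How many iterations does the disaggregated method need? A univariate convex function can be approximated uniformly with $O(\varepsilon^{-1/2})$ pieces [12], but an estimate of that kind is exponential in the number of digits required. We know of no general bound for the unmodified method that is polynomial in the number of blocks and in $\log(1/\varepsilon)$.

Such bounds are available for other algorithms. Hochbaum and Shanthikumar [13] use scaling, with a dependence on subdeterminants that the descent method of Chubanov [14] avoids. Dong, Jiang, Lee, Padmanabhan and Ye [15] combine centroid cuts with interior-point steps. Ben-Tal and Nemirovski [16] construct lifted polyhedra specially for second-order cones. The polynomial solvability of these convex problems is thus not at issue. Our subject is the classical method itself.

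The first aim of this paper is to prove that disaggregation alone makes its iteration count polynomial, provided the problem is bounded and the cuts of each block form a planar family. Everything follows from one property, established in §3: *any fixed cut, whether or not it is ever generated, is appreciably violated by only logarithmically many iterates.* The property does not depend on how the iterates are selected. In §4 it gives a bound linear in the dimension for convex programs, along with bounds for the extended cutting-plane method [17] in mixed-integer programming. In §5 the same reasoning bounds the duality gap of a two-sided envelope method.

The second aim is to find where this behavior ends. We show in §6 that the basic bound has the right order, and that one more dimension per block permits exponentially many iterations. In terms of objectives, the multicut method has a polynomial iteration bound for sums of univariate functions and has none for sums of bivariate functions.

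Some ingredients have precedents. Tracking the product of a function value and a slope comes from the analysis of Newton's method in fractional programming; see Radzik [18]. Charging iterations to the members of a fixed certificate is an idea of Clarkson [19]. Logarithmic guarantees for hitting half-planes online were obtained by Even and Smorodinsky [20]. In the last two works the selection rule is designed for the purpose, whereas here it is the ordinary choice of a most violated cut.

## 2. PLANAR FAMILIES OF CUTS

We consider the problem

$$(\mathcal P)\qquad \text{minimize } f_0(x) \text{ over } x\in X \text{ subject to } \phi_i(x):=\max_{a\in A_i}\lambda_i(a,x)\le 0,\quad i=1,\dots,N.$$

The *master set* $X\subset\mathbb R^n$ is compact and $f_0$ is continuous. Neither is assumed convex for now. Each $A_i$ is nonempty, compact and convex, and $\lambda_i(a,x)$ is affine in each argument separately. An inequality $\lambda_i(a,x)\le0$ with $a\in A_i$ is a *cut of block $i$*.

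Fix a number $\Omega$ with $|\lambda_i|\le\Omega$ on $A_i\times X$ for all $i$, and a tolerance $\varepsilon\in(0,\Omega]$. The letter $c$ denotes absolute constants, and logarithms are natural.

**Planar Block Assumption.** *Every $A_i$ lies in $\mathbb R^2$.*

Two kinds of constraint satisfy this assumption. The first is $h(r\cdot x)\le s\cdot x$, where $h$ is convex and Lipschitz on a compact interval containing the values of $r\cdot x$. Here $A_i$ is the closed convex hull of the pairs (slope, intercept) of the supporting lines whose slopes respect the Lipschitz bound. A most violated cut is a tangent at the current argument. With one epigraph variable for each term, this accounts for separable objectives and constraints.

The second is membership of an affine image of $x$ in a closed convex cone $K\subsetneq\mathbb R^3$ with an interior point $e$. Here $A_i$ is the planar section $\{a\in K^\circ\mid a\cdot e=-1\}$ of the polar cone. Exponential and power cones are of this kind. A second-order cone of any dimension reduces to it, as in [11]: for $t\ge0$, the condition $|y|\le t$ is equivalent to the existence of $\tau_j\ge0$ with $y_j^2\le t\tau_j$ and $\sum_j\tau_j\le t$. Bounded second-order cone programs and geometric programs therefore have formulations that satisfy the assumption.

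**Cutting-Plane Algorithm.** *For $\nu=1,2,\dots$, perform the following steps.*

Step 1 (Master Problem). *Let $x^\nu$ be any minimizer of $f_0$ over $X$ subject to all cuts generated so far, and put $m^\nu=f_0(x^\nu)$. If there is no feasible point, put $m^\nu=\infty$ and stop.*

Step 2 (Cut Generation). *For every $i$ with $\phi_i(x^\nu)>\varepsilon$, generate the cut given by any maximizer of $\lambda_i(\cdot,x^\nu)$ over $A_i$. If there is no such $i$, stop.*

Further valid cuts may be added at any time without affecting the analysis. The values $m^\nu$ are nondecreasing lower bounds for $\inf(\mathcal P)$.

## 3. HOW OFTEN A CUT CAN BE VIOLATED

We begin with a statement of plane geometry. In its applications, $D_k(a)$ measures how far the cut $a$ falls short of being the most violated one at the $k$th iterate under consideration.

**Proposition 3.1.** *Let $A\subset\mathbb R^2$ be compact and convex, and let $a^*\in A$, $b\ge1$ and $0<\eta\le1$. Suppose that points $a_k\in A$, affine functions $D_k$ and numbers $\mu_k\ge\eta$, for $k=1,\dots,m$, satisfy*

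$$0\le D_k\le1\text{ on }A,\qquad D_k(a_k)=0,\qquad D_k(a^*)\le b\mu_k,\qquad D_k(a_j)\ge\mu_k\ \text{ for } j<k. \tag{3.1}$$

*Then $m\le c\sqrt b\,\log(2b/\eta)$.*

**Proof.** If $A$ is a point, then $m\le1$. If $A$ has interior, choose affine coordinates in which a triangle of largest area in $A$ has vertices $(0,0)$, $(1,0)$, $(0,1)$. Maximality gives $A\subset[-1,1]^2$, and the partial derivatives of each $D_k$ lie in $[-1,1]$. If $A$ is a segment, we get the same properties by placing it on the first axis with endpoints 0 and 1 and taking $D_k$ independent of the second coordinate. Now translate so that $a^*=0$ and $A\subset[-2,2]^2$.

For $k\ge2$ the function $D_k$ is not constant. Divide these indices into eight classes so that within each class, after a signed permutation of the coordinates,

$$-\nabla D_k=G_k\,(t_k,1),\qquad 0<G_k\le1,\qquad |t_k|\le1,\qquad a_k=(r_k,s_k),\quad r_k\ge0. \tag{3.2}$$

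It is enough to bound the size of one class.

The function $h(t)=\max_{a\in A}(t,1)\cdot a$ is convex and takes values in $[0,4]$ on $[-1,1]$. The maximum at $t_k$ is attained by $a_k$. Hence $r_k\in\partial h(t_k)$ and $h(t_k)=D_k(0)/G_k$. Put

$$\delta=\frac1{2\sqrt b},\qquad H_k=h(t_k)+\eta,\qquad S_k=r_k+\tfrac12\delta\eta .$$

For $j<k$ in the class, (3.1) gives

$$h(t_k)-h(t_j)-r_j(t_k-t_j)=\frac{D_k(a_j)}{G_k}\ge\max\Big\{\eta,\frac{h(t_k)}b\Big\}\ge2\delta^2H_k. \tag{3.3}$$

Arrange the class by increasing $t_k$, breaking ties by increasing $r_k$. The subgradients $r_k$ are monotone and nonnegative, so both $S_k$ and $H_k$ are nondecreasing in this arrangement.

Suppose $i$ precedes $l$, with $H_l<(1+\delta)H_i$ and $S_l<(1+\delta)S_i$. The left side of (3.3) is nonnegative for either assignment of $i,l$ to $j,k$, and its two values add up to

$$(r_l-r_i)(t_l-t_i)\le\delta S_i\,(t_l-t_i)\le\delta\,(H_l-H_i+\delta\eta)<2\delta^2H_i .$$

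Here we used $r_i(t_l-t_i)\le H_l-H_i$, together with $t_l-t_i\le2$ and $\eta\le H_i$. Since $H_i\le H_l$, this contradicts (3.3), whichever of the two indices is larger.

The product $H_kS_k$ therefore grows by a factor of at least $1+\delta$ from each member of the class to the next. It lies between $\delta\eta^2/2$ and $12$. So the class has at most $1+\log(24/\delta\eta^2)/\log(1+\delta)$ members. □

**Theorem 3.2.** *Under the Planar Block Assumption there is an integer*

$$B=\lceil c\log(2\Omega/\varepsilon)\rceil \tag{3.4}$$

*with the following property. For every block $i$ and every $a^*\in A_i$, at most $B$ iterates of the cutting-plane algorithm satisfy $\lambda_i(a^*,x^\nu)>\varepsilon$. This remains true if Step 1 returns an arbitrary point of $X$ that satisfies the cuts already generated.*

**Proof.** Let $x_1,x_2,\dots$ be the iterates in question, in order. At each of them $\phi_i>\varepsilon$, so a maximizer $a_k$ is generated. Put

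$$D_k(a)=\frac{\phi_i(x_k)-\lambda_i(a,x_k)}{2\Omega},\qquad \mu_k=\frac{\phi_i(x_k)}{2\Omega}. \tag{3.5}$$

We have $\lambda_i(a^*,x_k)>0$, and $\lambda_i(a_j,x_k)\le0$ for $j<k$. Thus (3.1) holds with $b=1$ and $\eta=\varepsilon/2\Omega$. □

The theorem does not limit the total number of cuts that a block receives. For a disc that number can be of order $\varepsilon^{-1/2}$. It says that the iterates cannot keep violating any *one* cut, and this is what matters for optimization.

## 4. CONVEX AND MIXED-INTEGER PROGRAMS

The Planar Block Assumption is in force throughout this section, and $B$ is given by (3.4). We first compare the algorithm with an outer approximation chosen with full knowledge of the problem.

**Theorem 4.1.** *Let $X$ be any compact set. Suppose there exist $M$ cuts $(i_l,a_l)$ and a value $z\le\infty$ such that*

$$x\in X,\quad \lambda_{i_l}(a_l,x)\le\varepsilon\ \text{ for } l=1,\dots,M\qquad\Longrightarrow\qquad f_0(x)\ge z. \tag{4.1}$$

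*Then the cutting-plane algorithm has $m^\nu\ge z$ for some $\nu\le MB+1$.*

**Proof.** If $m^\nu<z$, the iterate $x^\nu$ exists and violates one of the $M$ cuts by more than $\varepsilon$. In particular the algorithm does not stop there. By Theorem 3.2, this happens at most $MB$ times. □

To obtain a bound in terms of dimensions, we use the mixed-integer Helly theorem of Hoffman [21]; see also Averkov and Weismantel [22]. It states that a finite family of convex sets has a common point in $\mathbb Z^{n_1}\times\mathbb R^{n_2}$ if every subfamily of at most $2^{n_1}(n_2+1)$ sets has one. For $n_1=0$ this is Helly's theorem.

**Theorem 4.2.** *Let $f_0$ be convex, and let $X$ be the intersection of a compact convex set with $\mathbb Z^{n_1}\times\mathbb R^{n_2}$. Put*

$$T=2^{n_1}(n_2+1)B+1 .$$

*Either the cutting-plane algorithm stops within $T$ iterations, or there is a point $\hat x\in X\cap\operatorname{co}\{x^1,\dots,x^T\}$ with*

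$$\phi_i(\hat x)\le\varepsilon\ \text{ for all } i,\qquad f_0(\hat x)\le m^T\le\inf(\mathcal P). \tag{4.2}$$

*In the convex case $n_1=0$ one has $T=(n+1)B+1$, and such a point can be computed from the iterates by one linear program of size polynomial in $N$ and $T$.*

**Proof.** For each index set $I\subset\{1,\dots,T\}$ with $|I|=T-B$, let $X_I=\operatorname{co}\{x^\nu\mid\nu\in I\}$. Any $2^{n_1}(n_2+1)$ of these index sets together omit fewer than $T$ indices. The corresponding hulls therefore share an iterate, which is a mixed-integer point. By the Helly theorem, all the sets $X_I$ share a mixed-integer point $\hat x$.

By convexity, $\hat x\in X$ and $f_0(\hat x)\le m^T$. For any cut, Theorem 3.2 provides an $I$ whose iterates violate that cut by at most $\varepsilon$. The same is then true of $\hat x\in X_I$. This proves (4.2).

Now let $n_1=0$. Write $y_i(x)\in\mathbb R^3$ for the coefficient vector of the affine function $\lambda_i(\cdot,x)$; it depends affinely on $x$. Define

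$$Y_i=\bigcap_{|I|=T-B}\operatorname{co}\{y_i(x^\nu)\mid\nu\in I\}.$$

The preceding argument shows that any convex combination $x$ of the iterates with $y_i(x)\in Y_i$ for all $i$ satisfies (4.2), and that such a combination exists.

It remains to describe $Y_i$ economically. Work in the affine hull of the $T$ points $y_i(x^\nu)$. The convex hull of any subset of them is an intersection of half-spaces whose boundaries are spanned by some of the $T$ points. For a full-dimensional subset, use its facets. For any other subset, adjoin points one at a time to form a full-dimensional iterated pyramid, and use its facets together with the reverse sides of those that contain the subset.

Hence $Y_i$ is the intersection of those spanned half-spaces that contain $y_i(x^\nu)$ for at least $T-B$ indices $\nu$. There are $O(T^3)$ candidates, and they can be listed directly. □

**Remark.** In the convex case, suppose some $\tilde x\in X$ has $\phi_i(\tilde x)\le-\sigma<0$ for all $i$. Then $(\sigma\hat x+\varepsilon\tilde x)/(\sigma+\varepsilon)$ is exactly feasible. Its cost exceeds $m^T$ by at most $\varepsilon/\sigma$ times the oscillation of $f_0$ on $X$. Thus $\sigma$, like $\Omega$, enters the iteration count only through a logarithm. The count does not depend on the number of constraints. No claim is made that the last iterate is itself nearly feasible. For separable objectives, the next section gives a guarantee for an actual iterate. □

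## 5. BLOCKWISE FINITE-ENVELOPE METHODS

We turn to the Lagrangian of extended linear-quadratic programming [4],

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru\quad\text{on } U\times V,$$

with $P$ and $Q$ symmetric and positive semidefinite. We take $U$ and $V$ to be nonempty, compact and convex, but not necessarily polyhedral. The primal and dual objectives are $f(u)=\max_{v\in V}L(u,v)$ and $g(v)=\min_{u\in U}L(u,v)$.

Suppose $U$ and $V$ are products of blocks, with $P$ and $Q$ block diagonal accordingly. The matrix $R$ is arbitrary. Of all the primal and dual blocks, $N$ are to be *generated*; call their sets $Z_1,\dots,Z_N$. The others are *retained* in full in every subproblem and may have any dimension. In this section $\Omega$ bounds the change in $L$ when a single generated block is varied within its set.

**Blockwise Envelope Algorithm.** *Start with nonempty polytopes $Z_i^1\subset Z_i$. For $\nu=1,2,\dots$, perform the following steps.*

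Step 1 (Envelope Subproblem). *Find any saddle point $(u^\nu,v^\nu)$ of $L$ with each $Z_i$ replaced by $Z_i^\nu$.*

Step 2 (Best Responses). *Minimize $L(\cdot,v^\nu)$ over $U$ and maximize $L(u^\nu,\cdot)$ over $V$. This yields points $w_i^\nu\in Z_i$ and the duality gap $\varepsilon^\nu=f(u^\nu)-g(v^\nu)$.*

Step 3 (Enlargement). *Put $Z_i^{\nu+1}=\operatorname{co}(Z_i^\nu\cup\{w_i^\nu\})$ for $i=1,\dots,N$.*

In contrast to [4], there is no line search and no proximal term. The price is that the subproblems are no longer low-dimensional. Only the number of vertices in each generated block is kept small.

**Theorem 5.1.** *Suppose every generated block has dimension at most two, and let $0<\varepsilon\le\Omega$. The number of iterations with $\varepsilon^\nu>\varepsilon$ is at most*

(a) *$cN\log(2N\Omega/\varepsilon)$, if the generated blocks carry no quadratic terms;*

(b) *$cN\log^2(2N\Omega/\varepsilon)$ in general;*

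(c) *$cN^{3/2}\log(2N\Omega/\varepsilon)$ in the situation of* (a), *if Step 3 enlarges only one block, namely one whose best response improves $L$ the most.*

**Proof.** Let $\pi_i^\nu(w)$ be the improvement in $L$ when block $i$ of $(u^\nu,v^\nu)$ is replaced by $w$. Improvement means decrease for a primal block and increase for a dual block. By separability, $L(u^\nu,v)-L(u,v^\nu)$ is the sum of the improvements made by the individual blocks of $(u,v)$.

Step 1 ensures that $\pi_i^\nu\le0$ on $Z_i^\nu$ and that no retained block offers a positive improvement. Put $\mu_i^\nu=\pi_i^\nu(w_i^\nu)=\max_{Z_i}\pi_i^\nu$. Fix a saddle point $(u^*,v^*)$ of $L$ on $U\times V$, with generated blocks $z_i^*$. Then

$$\sum_{i=1}^N\mu_i^\nu=\varepsilon^\nu,\qquad \sum_{i=1}^N\pi_i^\nu(z_i^*)\ge L(u^\nu,v^*)-L(u^*,v^\nu)\ge0. \tag{5.1}$$

If $\varepsilon^\nu>\varepsilon$, some $i$ therefore has $\mu_i^\nu+\pi_i^\nu(z_i^*)>\varepsilon/N$. Charge the iteration to such a block.

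Fix a block, drop its subscript, and number the iterations charged to it by $k=1,2,\dots$. Write $\Delta_k=\mu_k-\pi_k$. This function takes values in $[0,\Omega]$ on $Z$ and vanishes at $w_k$. Moreover

$$\mu_k\ge\frac{\varepsilon}{2N},\qquad \Delta_k(z^*)\le2\mu_k,\qquad \Delta_k(w_j)\ge\mu_k\ \text{ for } j<k. \tag{5.2}$$

In case (a) the functions $\Delta_k$ are affine. After division by $\Omega$, Proposition 3.1 applies with $b=2$ and $\eta=\varepsilon/2N\Omega$. Summing over the blocks proves (a).

In case (b), let $\|\cdot\|$ be the seminorm defined by this block's part of $P$ or $Q$. Expansion about $w_k$ gives

$$\Delta_k(w)=D_k(w)+\tfrac12\|w-w_k\|^2,$$

where $D_k$ is affine and vanishes at $w_k$. The optimality of $w_k$ gives $D_k\ge0$ on $Z$, and hence $0\le D_k\le\Omega$ there.

Group the indices by dyadic ranges $\mu\le\mu_k<2\mu$. There are at most $c\log(2N\Omega/\varepsilon)$ groups. Within a group, (5.2) gives $\|w_k-z^*\|^2\le8\mu$. Since the dimension is at most two, the group can be divided into a bounded number of parts in each of which $\|w_j-w_k\|^2\le\mu$. Within a part,

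$$D_k(w_j)\ge\tfrac12\mu_k\ \text{ for } j<k,\qquad D_k(z^*)\le2\mu_k .$$

Proposition 3.1 now applies to $D_k/\Omega$ and $\mu_k/2\Omega$, with $b=4$. This proves (b).

In case (c), charge the iteration to the block that is enlarged. Its $\mu_i^\nu$ is the largest, so $\mu_i^\nu\ge\varepsilon/N$. By (5.1) we also have $\pi_i^\nu(z_i^*)\ge-(N-1)\mu_i^\nu$. Proposition 3.1 applies with $b=N$. □

**Remark.** Consider the minimization of $p\cdot u+\sum_{i=1}^Nh_i(r_i\cdot u)$ over $U$, with each $h_i$ convex and Lipschitz. Retain $U$, and let the dual blocks be the planar sets of supporting lines described in §2. The algorithm is then exactly Kelley's method with one cut for each term, and $\varepsilon^\nu$ is the true cost of $u^\nu$ minus the master value. Part (a) says that the usual stopping test is met after $O(N\log(2N\Omega/\varepsilon))$ iterations.

If instead the generated blocks are primal, and are the convex hulls of the graphs of continuous convex functions on compact intervals, one obtains Dantzig–Wolfe column generation for separable programming with bounded prices. Part (c) is then the rule of entering a single column of best reduced cost. □

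## 6. LOWER BOUNDS

Both examples in this section have the form of the last remark. The set $U$ is retained, and each function $h_i$ is the maximum of finitely many affine *pieces*, one of which is zero. Its dual block is the convex hull of the coefficient vectors of the pieces. Initially only the zero pieces are present.

**Proposition 6.1.** *For all integers $N,K\ge2$ there is an instance with $N$ univariate functions and $\Omega\le2NK3^K$ in which $\varepsilon^\nu\ge1/4$ for $\nu=1,\dots,NK$. Taking $K\ge\log N$ shows that the order of the bound in Theorem 5.1*(a) *cannot be improved.*

**Proof.** Put $\sigma=1/2N$, $\delta=\sigma/K$ and $b_i=1-(i-1)\sigma$. Minimize

$$\sum_{i=1}^N\big[h_i(u_i)-(2-i/N)u_i\big]\quad\text{over } u\ge0,\ \ \sum_iu_i\le1 .$$

The nonzero pieces of $h_i(t)$ are $3^{K-j}\delta^{-1}(t-b_i+j\delta)$ for $j=1,\dots,K-1$, and a $K$th piece $3(t-\sigma)$. All their slopes are at least 3. A generated piece therefore acts in the master problem as an upper bound on $u_i$, located at its root. The unique master solution fills the coordinates in order, up to these bounds.

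We claim that in iteration $(i-1)K+j$, where $1\le j\le K$, the solution is

$$u_1=\dots=u_{i-1}=\sigma,\qquad u_i=b_i-(j-1)\delta,\qquad u_{i+1}=(j-1)\delta\ \ (\text{if } i<N),$$

with the remaining coordinates zero. At this point no block other than $i$ yields anything new.

If $j<K$, piece $j$ of $h_i$ has value $3^{K-j}\ge3$. The earlier pieces are nonpositive, each piece $l$ with $j<l<K$ has the smaller value $3^{K-l}(l-j+1)$, and piece $K$ has value less than 3. If $j=K$, only piece $K$ is positive. In either case piece $j$ is generated, and the claim follows by induction.

The true solution has every coordinate equal to $\sigma$. In iteration $NK$ the master solution still has $u_N>1/2$, so its value is at least $1/2-\sigma\ge1/4$ below the optimum. The earlier master values are no larger. □

With epigraph variables, the same example shows that the orders in Theorem 4.1 and in the convex case of Theorem 4.2 are attained. One takes $\varepsilon=1/8N$ and uses the $N$ last pieces as the certificate.

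For functions of two variables the blocks are three-dimensional, and a new effect appears. An important cut can be violated again and again while, each time, a different and nearly useless cut is violated more. We use this to make the algorithm count in binary, in the spirit of Klee and Minty [23].

**Theorem 6.2.** *For every $N\ge2$ there is an instance with $P=0$, $Q=0$ and $N$ generated polytopes in $\mathbb R^3$ that has the following properties.*

(a) *The retained polytope $U$ is described by $O(N^3)$ variables and inequalities.*

(b) *All coefficients have $O(N)$ bits, $\Omega=2^{O(N)}$, and best responses can be computed in polynomial time.*

(c) *Every primal iterate is uniquely determined, and $\varepsilon^\nu\ge1$ for all $\nu<2^N$.*

**Proof.** Let $\xi_0,\dots,\xi_{N-1}$ be the coordinate functions on $\{0,1\}^N$, and call $\xi_j$ and $1-\xi_j$ *literals*. Identify each integer $k\in[0,2^N)$ with its vector of binary digits $k_j$, where $k_0$ is the least significant.

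Let $U$ consist of the linear functionals $u$ on the polynomial functions of degree at most three on the cube such that $u[1]=1$ and $u$ is nonnegative on every product of at most three literals. This is a Sherali–Adams polytope [24], of the size stated in (a). The identity $u[\pi]=u[\pi\zeta]+u[\pi(1-\zeta)]$ shows that

$$0\le u[\text{a product of at most three literals}]\le u[\text{any one of its factors}]. \tag{6.1}$$

Evaluation at $k$ is a point of $U$, which we denote by $u_{(k)}$.

For $i=0,\dots,N-1$ define the functions

$$H_i=\sum_{j>i}2^{j-i+1}\xi_j,\qquad \ell_i=\sum_{j<i}2^{j-i}\xi_j,\qquad T_i=H_i+(1-\xi_i)\ell_i,\qquad Y_i=T_i^2+2\xi_i .$$

On the cube all of them have degree at most three. The values of $H_i$ are multiples of 4, and those of $\ell_i$ are multiples of $2^{-i}$ in $[0,1)$. Among the integers with $k_i=0$, the value $T_i(k)$ determines $k$.

For real $s$ let $\psi_s(t,y)=y-2st+s^2$. This is affine in $(t,y)$, and

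$$\psi_s(T_i,Y_i)=(T_i-s)^2+2\xi_i. \tag{6.2}$$

Call $k$ an *$i$-carry* if $k_i=0$ and $k_j=1$ for all $j<i$. Let $h_i(t,y)$ be the maximum of zero and the following pieces:

- a *long* piece $2-\psi_s$ for every value $s$ of $H_i$;
- a *short* piece $3-3\cdot4^i\psi_{T_i(k)}$ for every $k$ that has $k_i=0$ and is not an $i$-carry.

Within either family, a largest piece at $(t,y)$ is one whose parameter is nearest to $t$. It can be found by rounding. With $W=256$, the objective is

$$\sum_{i=0}^{N-1}W^i\Big(u[\xi_i]+2h_i\big(u[T_i],u[Y_i]\big)\Big).$$

Property (b) follows.

By (6.2), the pieces take the following values at the points $u_{(k)}$. The short piece belonging to $k$ equals 3 at $u_{(k)}$. It is nonpositive at all the other points, and negative at those whose $i$th digit is 1. The long piece with parameter $s$ is negative at $u_{(k)}$ unless $H_i(k)=s$. When $H_i(k)=s$, its value is 0 if $k_i=1$ and lies in $(1,2]$ if $k_i=0$.

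We prove by induction on $k$ that iteration $k+1$ has the unique primal solution $u_{(k)}$. The inductive hypothesis is that the envelope of $h_i$ at that iteration consists of zero, the short pieces belonging to integers below $k$, and the long pieces with $s=H_i(k')$ for the $i$-carries $k'<k$.

All these pieces are nonpositive at $u_{(k)}$. Indeed, a long piece could be positive there only if $H_i(k)=H_i(k')$ and $k_i=0$, and this would force $k\le k'$. The envelope objective at $u_{(k)}$ is therefore $\sum_iW^ik_i$.

Take any $u\in U$. Let $\zeta_j$ be the literal in $\xi_j$ that vanishes at $k$, and put $e_j=u[\zeta_j]\ge0$. If $k_i=1$, the long piece with $s=H_i(k)$ is present. In this case $\zeta_i=1-\xi_i$ and

$$T_i-s=S+\zeta_i\ell_i,\qquad\text{where } S=\sum_{j>i}\pm\sigma_j\zeta_j,\quad \sigma_j=2^{j-i+1}\ge4 .$$

Expand the products and apply (6.1), using in $S^2$ the factor with the larger index. This gives

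$$u[\zeta_i\ell_i^2]\le e_i,\qquad u[2S\zeta_i\ell_i]\le2\sum_{j>i}\sigma_je_j,\qquad u[S^2]\le3\sum_{j>i}\sigma_j^2e_j .$$

Hence the value of that long piece at $u$ is

$$u\big[2\zeta_i-(S+\zeta_i\ell_i)^2\big]\ge e_i-16\sum_{j>i}4^{j-i}e_j. \tag{6.3}$$

Use (6.3) in the blocks with $k_i=1$ and the zero piece in the others. The envelope objective at $u$ then exceeds its value at $u_{(k)}$ by at least

$$\sum_jW^je_j\Big(1-32\sum_{r\ge1}(4/W)^r\Big)=\frac{31}{63}\sum_jW^je_j .$$

This is positive unless every $e_j$ is zero. In that event (6.1) makes $u$ vanish on all nonempty products of the $\zeta_j$, so that $u=u_{(k)}$. The solution is therefore unique.

Now consider what is generated at $u_{(k)}$. If $k_i=0$ and $k$ is not an $i$-carry, the unique largest piece is the short piece belonging to $k$. If $k$ is an $i$-carry, it is the long piece with $s=H_i(k)$. If $k_i=1$, the only active pieces are zero and a long piece already present. This completes the induction.

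At $k=2^N-1$ every $h_i$ vanishes, so the optimal value is $\sum_iW^i$. Every earlier master value is a smaller integer. This proves (c). □

## 7. OTHER RULES FOR CHOOSING CUTS

We return to the setting of §2. In practice a cut may be rounded, or selected under a different normalization, and so fail to be the most violated one. For planar blocks, a cut that achieves a fixed fraction of the largest violation costs at most one more logarithm.

**Proposition 7.1.** *Under the Planar Block Assumption, let $0<\alpha\le1$ and suppose Step 2 generates any $a\in A_i$ with $\lambda_i(a,x^\nu)\ge\alpha\phi_i(x^\nu)$. Then Theorems 3.2, 4.1 and 4.2 hold with $B=\lceil c\alpha^{-2}\log^2(2\Omega/\alpha\varepsilon)\rceil$.*

**Proof.** Only Theorem 3.2 needs a new argument. Define $D_k$ and $\mu_k$ by (3.5), and put $\eta=\varepsilon/2\Omega$. Conditions (3.1) hold with $b=1$, except that $D_k(a_k)=0$ is weakened to $D_k(a_k)\le(1-\alpha)\mu_k$.

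Normalize as before and consider one of the classes (3.2). Put $\rho_k=\mu_k/G_k$ and $h_k=t_kr_k+s_k$. The conditions give

$$|h_k|\le\rho_k,\qquad h_j+(t_k-t_j)r_j\le\rho_k\ \text{ for all } j,k, \tag{7.1}$$

$$h_k-h_j-(t_k-t_j)r_j\ge\alpha\rho_k\ \text{ for } j<k. \tag{7.2}$$

Also $\eta\le\rho_k\le8/\alpha$, the upper bound coming from $D_k(a_1)-D_k(a_k)\ge\alpha\mu_k$.

Group the indices by dyadic ranges $\rho\le\rho_k<2\rho$ and $r\le r_k<2r$. All $r_k<2\eta$ are treated as one range, with $r=\eta$. There are at most $c\log^2(2/\alpha\eta)$ groups.

Within a group, the points $(h_k,rt_k)$ lie in a square of side $4\rho$. This follows from (7.1), and in the lowest range from $|t_k|\le1$ and $\eta\le\rho$. By (7.2), any two of these points satisfy $|h_k-h_j|+2|rt_k-rt_j|\ge\alpha\rho$. A group therefore has at most $c\alpha^{-2}$ members. □

In higher dimensions the conclusion of Theorem 3.2 can be recovered by giving up the most violated cut. The rule below adapts the reweighting technique of Clarkson [19] and of online set covering [25].

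Consider one block, with $A\subset\mathbb R^d$. A volume argument in the seminorm $\max_{x\in X}|\lambda(a,x)-\lambda(a',x)|$ gives an $(\varepsilon/2)$-net $A'\subset A$ with $J\le(9\Omega/\varepsilon)^d$ points. For $\tau\in(0,1)$, put

$$\Lambda=(d+1)\log(J+1)+\log(1/\tau).$$

Give every point of $A'$ weight 1. Whenever the block requires a cut, let $E^\nu=\{a\in A'\mid\lambda(a,x^\nu)>0\}$. Draw the cut from $E^\nu$ with probability proportional to weight, and then multiply all weights in $E^\nu$ by $1+1/(2\Lambda)$.

**Proposition 7.2.** *Under this rule, with probability at least $1-\tau$, no cut of the block is violated by more than $\varepsilon$ at more than $1+4\Lambda\log(2J)$ iterates.*

**Proof.** Count only the iterations in which the block requires a cut. Let $w^\nu$ be the weights and $p^\nu$ the distribution of the draw.

Fix $E\subset A'$. Consider the process that equals $\exp\sum_{k<\nu}p^k(E)$ as long as no draw has fallen in $E$, and equals zero afterward. It is a nonnegative supermartingale, because $(1-p)e^p\le1$. Hence it reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$.

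Affine inequalities cut out at most $(J+1)^{d+1}$ subsets of $A'$, and $E^\nu$ contains no earlier draw. So with probability at least $1-\tau$ we have $\sum_{k<\nu}p^k(E^\nu)\le\Lambda$ for every $\nu$. On this event,

$$w^\nu(E^\nu)=|E^\nu|+\frac1{2\Lambda}\sum_{k<\nu}w^k(E^k)\,p^k(E^\nu)\le J+\tfrac12\max_{k<\nu}w^k(E^k).$$

By induction, $w^\nu(E^\nu)\le2J$. A net point that belongs to $s$ of the sets $E^\nu$ therefore satisfies $(1+1/(2\Lambda))^{s-1}\le2J$. Finally, whenever a cut is violated by more than $\varepsilon$, its nearest net point belongs to $E^\nu$. □

This rule restores the results of §4, with high probability, for a value of $B$ polynomial in $d$ and $\log(N\Omega/\varepsilon)$. It bounds only the number of master problems. The net may be very large, and we make no claim about the cost of sampling from it.

**Concluding remark.** All the bounds in this paper count master problems and assume that generated cuts are kept. Which rules for discarding cuts preserve them is an open question. With the cuts kept, the worst-case behavior of the classical method is decided by the formulation: planar blocks give a polynomial iteration bound without any stabilization, and three-dimensional blocks do not.
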